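# One neuron or infinitely many: width and training of shallow graph convolutional neural networks in the manifold limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how wide a shallow graph convolutional neural network (GCNN) has to be in the limit of fine proximity graphs on a closed manifold. The answer is governed by the polynomial relations among the nonconstant Laplace–Beltrami eigenfunctions. If there are none, a single neuron approximates every continuous functional on every compact set of signals. Otherwise no finite width does, and we find the exact order of the error in terms of the width. Spheres and flat tori fall into the second case. We prove that the eigenfunctions are algebraically independent on every closed hyperbolic surface, and for a generic metric on every closed manifold of dimension at least two. In both situations the filter of the neuron can be fixed to be the heat kernel. On hyperbolic surfaces, the sharp threshold for the decay of such a filter is $e^{-\frac{\pi}{2}\sqrt\lambda}$. Finally, we show that gradient flow for one graph neuron, with a small learning rate on its inner parameters, reaches a global minimum at a rate independent of the resolution. It converges, uniformly in time, to a limit that does not depend on the sample.

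*2020 Mathematics Subject Classification:* 68T07, 41A25, 58J50, 37D40.

## 1 Introduction

Data in imaging and scientific computing often come as signals on a point cloud sampled from a smooth manifold $\mathcal M$. Spectral GCNNs [3] filter such signals in the eigenbasis of a graph Laplacian. As the cloud is refined, this basis approaches a basis $\phi_1=1,\phi_2,\dots$ of Laplace–Beltrami eigenfunctions, and a neuron of a shallow network takes the form

$$\psi(u,(a,b,c))=\int_{\mathcal M}a\,\sigma(b*u+c)\,d\mu,\qquad b*u=\sum_k b_ku_k\phi_k. \tag{1.1}$$

Tengler, Brune and Iglesias [24] study the training of these networks under graph refinement. They allow infinite width, which turns training into a problem over measures, and consider its global minimizers. They leave open which nonlinear maps such architectures can approximate. They also ask what happens under gradient descent on the parameters: whether a global minimum is reached, which one, and whether the trajectories have a manifold limit.

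We address these questions for scalar outputs and finite width. Our starting point is that the output weight $a$ and the bias $c$ in (1.1) are functions on $\mathcal M$. Each node of the graph therefore acts as a hidden unit, and refinement adds units without adding width. These units are strongly constrained, since the one at $x$ has the input weight

$$w_x=\sum_k b_k\phi_k(x)\phi_k. \tag{1.2}$$

However many modes the signals have, the weights of one neuron sweep out a set of dimension at most $\dim\mathcal M$. We show that on most manifolds this is nevertheless enough, and that on the standard model spaces it is not.

**Roadmap of the approach.** For a fixed filter, the closure of the set of single neurons is a linear space of ridge functions. Its size is determined by the polynomials that vanish on all the $w_x$. This leads to a question in spectral geometry: can eigenfunctions satisfy a polynomial identity?

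On a hyperbolic surface, we continue the eigenfunctions analytically in the direction normal to a closed geodesic. The eigenvalue equation becomes a wave equation whose solutions grow linearly, with slopes given by geodesic periods. An identity among eigenfunctions thus becomes an identity among periods, which the abundance of closed geodesics rules out.

For generic metrics, we use rapidly oscillating conformal perturbations. They show that an identity which persists under perturbation must split into identities of fixed total eigenvalue. Generically, each of these consists of a single monomial, which cannot vanish.

**Main results.** First, the least width that gives universal approximation is either one or infinite. It is one exactly when $\phi_2,\phi_3,\dots$ are algebraically independent. On signals with $K$ modes, the worst-case error of width $N$ for $C^r$ targets has the exact order $N^{-r/\delta_K}$, where $\delta_K$ is the codimension of the variety defined by the relations.

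Second, algebraic independence holds for generic metrics and for all closed hyperbolic surfaces. In particular, among closed orientable surfaces of constant curvature, one neuron suffices exactly when the genus is at least two.

Third, on these manifolds a single graph neuron trained by gradient flow can learn an arbitrary bounded regression function. In the limit, the outcome does not depend on the discretization.

**Organization of the paper.** Section 2 fixes the setting, and Section 3 states and discusses the results. Section 4 relates width to algebraic relations, Section 5 proves the independence theorems, and Section 6 treats training.

**Related works.** Universal approximation of functionals goes back to Chen and Chen [4]. For the graph version of (1.1), Chung and Sun [7] prove universality and Barron-type rates on a fixed graph. Lanthaler, Li and Stuart [15] show that one spatial average makes a neural operator universal. In these results the width grows with the accuracy. A different, linear obstruction for spectral filters on periodic lattices is studied in [19].

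The criterion for density of ridge functions with prescribed directions is due to Vostrecov and Kreines [26] and to Lin and Pinkus [17]. Proposition 4.2 is a Hilbert space form of it. Maiorov [18] proved that $N$ arbitrary ridge functions in $K$ variables give the rate $N^{-r/(K-1)}$. Our lower bound adapts his projection and counting argument.

Generic simplicity of the spectrum is due to Uhlenbeck [25]. For generic Euclidean domains, Privat and Sigalotti [20] prove rational independence of the Dirichlet eigenvalues and linear independence of the squared eigenfunctions. Analytic continuation was applied to products of hyperbolic eigenfunctions by Sarnak [22] and by Bernstein and Reznikov [2]. The constant $\pi/2$ and upper bounds for the continuation appear in their work. To our knowledge, algebraic independence is new in both settings.

Training limits at infinite width are known in the mean-field regime [5] and, for graphons, in the kernel regime [14]. Our stability argument in Section 6 is the usual one for overparametrized networks [6, 9], with the nodes of the graph in place of the neurons.

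## 2 Setup and notation

### 2.1 Shallow manifold convolutional neural networks

Let $\mathcal M$ be a closed connected smooth Riemannian manifold of dimension $m\ge2$, with normalized volume $\mu$. Let $0=\lambda_1<\lambda_2\le\dots$ be the eigenvalues of $\Delta=-\operatorname{div}\nabla$. Fix a real orthonormal eigenbasis $\phi_1=1,\phi_2,\dots$ of $L^2=L^2(\mathcal M,\mu)$, and write $u_k=\langle u,\phi_k\rangle$.

We use freely that $\lambda_k\asymp k^{2/m}$, that each $C^r$ norm of $\phi_k$ grows polynomially in $k$, and that nodal sets are nowhere dense. The letter $C$ denotes constants that may change between occurrences.

**The activation function.** We assume that $\sigma$ is Lipschitz and that one of its distributional derivatives is a nonzero finite measure. This includes ReLU, softplus, GELU, tanh and the logistic function.

**Networks of finite width.** We denote by $\mathcal N_N$ the set of sums of $N$ neurons (1.1) with $a,b,c\in L^2$. The approximating networks constructed below have smooth parameters. The approximation results are therefore unchanged if one requires $a,c\in H^\alpha$, as in [24].

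If $b\in C^\infty(\mathcal M)$, then (1.2) defines a continuous map $\mathcal M\to L^2$, and $(b*u)(x)=\langle w_x,u\rangle$.

**Definition 2.1.** A filter $b\in C^\infty(\mathcal M)$ is *universal* if, for every compact $\mathcal K\subset L^2$, the single neurons $\psi(\cdot,(a,b,c))$ with $a,c\in C^\infty(\mathcal M)$ are dense in $C(\mathcal K)$.

Functions are *algebraically independent* if no nonzero real polynomial in finitely many of them vanishes identically.

**Definition 2.2.** For $K\ge2$, let $t_K$ be the largest number of algebraically independent functions among $\phi_2,\dots,\phi_K$. The *defect* is $\delta_K=K-1-t_K$.

The number $t_K$ is the dimension of the Zariski closure of $(\phi_2,\dots,\phi_K)(\mathcal M)$, and hence the degree of its Hilbert polynomial [8, Ch. 9]. Thus

$$\dim\{Q(\phi_2,\dots,\phi_K):\deg Q\le p\}\asymp(1+p)^{t_K}. \tag{2.1}$$

Identify $\operatorname{span}(\phi_1,\dots,\phi_K)$ with $\mathbb R^K$, and let $B_K$ be its closed unit ball. For an integer $r\ge1$, set

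$$\mathcal E_{K,r}(N)=\sup_{\|f\|_{C^r(B_K)}\le1}\ \inf_{F\in\mathcal N_N}\|f-F\|_{L^\infty(B_K)}.$$

### 2.2 Point cloud proximity graphs and gradient training

Embed $\mathcal M$ isometrically in $\mathbb R^d$. Let $x_1,x_2,\dots$ be independent samples from $\mu$, with empirical measures $\mu_n$. Let $\eta\ge0$ be nonincreasing, supported in $[0,1]$ and Lipschitz there, with $\int_{\mathbb R^m}\eta(|y|)dy=1$. Put $\sigma_\eta=\int_{\mathbb R^m}y_1^2\eta(|y|)dy$. The graph Laplacian is

$$\Delta_nv(x_i)=\frac{2\operatorname{Vol}(\mathcal M)}{\sigma_\eta nh_n^{m+2}}\sum_{j=1}^n\eta\Big(\frac{|x_i-x_j|}{h_n}\Big)\big(v(x_i)-v(x_j)\big).$$

We assume $h_n\to0$ and $h_n\gg(\log n)^{p_m}n^{-1/m}$, where $p_2=3/4$ and $p_m=1/m$ for $m\ge3$.

Let $(\lambda_k^{(n)},\phi_k^{(n)})$ be the ordered eigenpairs, orthonormal in $L^2(\mu_n)$. Graph signals are compared with manifold signals in the $TL^2$ sense of [11]. By [10, Thms. 2, 4, 5], the following holds almost surely:

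**(S)** For every $k$, $\lambda_k^{(n)}\to\lambda_k$. Every subsequence has a further subsequence along which the $\phi_k^{(n)}$ converge in $TL^2$ to an ordered orthonormal eigenbasis of $\Delta$.

As in [24], signals are discretized by uniformly bounded linear maps $R_n:L^2\to L^2(\mu_n)$ with $R_nu\to u$ in $TL^2$ for every $u$. The graph neuron $\psi_n$ is defined by (1.1), with $\mu_n$ and $\phi_k^{(n)}$ in place of $\mu$ and $\phi_k$.

**Training data.** Let $\mathcal K\subset L^2$ be compact, and let $\pi_n$ be probability measures on $\mathcal K\times[-1,1]$ that converge weakly to $\pi$. This covers a fixed training set as well as a growing independent sample. We write $f^*(u)=\mathbb E_\pi[y\mid u]$ and

$$J_n(a,b,c)=\frac12\int\big(\psi_n(R_nu,(a,b,c))-y\big)^2d\pi_n(u,y).$$

**Gradient flow.** With gradients taken in $L^2(\mu_n)$ and with $\varepsilon_n\ge0$, we train one neuron by

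$$\dot a=-\nabla_aJ_n,\qquad\dot b=-\varepsilon_n\nabla_bJ_n,\qquad\dot c=-\varepsilon_n\nabla_cJ_n. \tag{2.2}$$

Initially $a=0$, the values $c(x_i)$ are independent standard Gaussians, and $b=\sum_k\varrho(\lambda_k^{(n)})\phi_k^{(n)}$ for a bounded continuous function $\varrho$. We write $f_t^{(n)}(u)$ for the output on $R_nu$ at time $t$.

Ordinary Euclidean gradient flow for $a^T\sigma(b*u+c)$ is, after a change of time, the case $\varepsilon_n=n^{-2}$.

## 3 Main results and discussion

**Theorem 3.1 (Width).**

1. If $\delta_K=0$, then $\mathcal E_{K,r}(1)=0$. If $\delta_K=0$ for all $K$, then $\mathcal N_1$ is dense in $C(\mathcal K)$ for every compact $\mathcal K\subset L^2$.
2. If $\delta_K>0$, then there is $C$ such that for all $N\ge1$,
$$C^{-1}N^{-r/\delta_K}\le\mathcal E_{K,r}(N)\le CN^{-r/\delta_K}.$$
The lower bound also holds when the error is measured in $L^2(B_K)$.

**Theorem 3.2 (Geometry).**

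1. **Hyperbolic surfaces.** Let $\mathcal M$ be a closed surface of curvature $-1$. Every filter with $0<|b_k|\le Ce^{-\tau\sqrt{\lambda_k}}$ for some $\tau>\pi/2$ is universal. No filter with $|b_k|\ge C^{-1}e^{-\tau\sqrt{\lambda_k}}$ for some $\tau<\pi/2$ is universal.
2. **Generic metrics.** On every closed connected manifold of dimension $m\ge2$, the following holds for a residual set of metrics in the $C^\infty$ topology. The spectrum is simple, and every filter with $0<|b_k|\le Ce^{-\tau\sqrt{\lambda_k}}$ for some $\tau>0$ is universal.
3. **Spheres and tori.** On round spheres and flat tori, $\delta_K=K-1-m$ for all large $K$.

In cases 1 and 2, the functions $\phi_2,\phi_3,\dots$ are algebraically independent.

**Theorem 3.3 (Training of one neuron).** Assume in addition that $\sigma\in C^2$, with $\sigma,\sigma',\sigma''$ bounded, and that the filter $\sum_k\varrho(\lambda_k)\phi_k$ is universal. Let $\varepsilon_n\to\varepsilon\in[0,\infty)$, and assume that the spectrum is simple if $\varepsilon>0$. There are deterministic functionals $f_t$, independent of $\eta$, $h_n$ and $R_n$, for which the following holds almost surely.

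1. **Manifold limit.** $f_t^{(n)}(u)\to f_t(u)$, uniformly for $u$ in compact sets and $t$ in bounded intervals.
2. **Global convergence.** Let $\pi_n=\pi$ be uniform on finitely many pairs with distinct signals. There are $\varepsilon_0,\kappa>0$ such that, if $\varepsilon\le\varepsilon_0$, the loss at time $t$ is at most $e^{-2\kappa t}$ for all large $n$. The convergence in part 1 is then uniform in $t\in[0,\infty]$.
3. **Consistency.** For every $\pi$ and $\gamma>0$ there are $\varepsilon_0,t_0>0$ such that $\|f_t-f^*\|_{L^2(\pi)}\le\gamma$ whenever $\varepsilon\le\varepsilon_0$ and $t\ge t_0$.

By Theorem 3.2, the heat filter $\varrho(\lambda)=e^{-\lambda}$ is admissible on hyperbolic surfaces and for generic metrics. If instead some $\delta_K>0$, the $L^2$ lower bound in Theorem 3.1 rules out such consistency for manifold networks of any fixed width.

### 3.1 On the role of the geometry

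Theorem 3.2(2) also holds for a generic embedding into $\mathbb R^d$ when $d\ge m(m+5)/2$. Indeed, free embeddings are then open and dense, and on them the map to the induced metric is continuous and open [12].

Topology alone does not force independence. There are minimal surfaces of every genus in $S^3$ [16]. Their coordinates are eigenfunctions whose squares sum to one, so they require unbounded width.

Universality also has a probabilistic meaning. By Lemma 4.1, on a hyperbolic surface or a generic manifold, a compactly supported law of a random signal $u$ is determined by the laws of the scalar variables $(e^{-\Delta}u)(x)$, $x\in\mathcal M$. No joint distributions are needed.

### 3.2 On the scope of the results

The theorems do not bound the parameter norms, the training time or the resolution needed for a given accuracy. Parts 2 and 3 of Theorem 3.3 require a small ratio of learning rates, although one that does not depend on $n$. The random initial bias does not satisfy the Sobolev constraint of [24].

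Simplicity of the spectrum is assumed for $\varepsilon>0$ because a trained filter depends on the basis chosen within a multiple eigenspace.

## 4 Approximation at finite width

We first identify what one neuron with a fixed filter can approximate.

**Lemma 4.1.** Let $b\in C^\infty(\mathcal M)$, and let $\mathcal K\subset L^2$ be compact. The following sets have the same closure in $C(\mathcal K)$:

1. the neurons $\psi(\cdot,(a,b,c))$ with $a,c\in C^\infty(\mathcal M)$;
2. the span of the functions $\sigma(\langle w_x,\cdot\rangle+t)$, with $x\in\mathcal M$ and $t\in\mathbb R$;
3. the span of the functions $g(\langle w_x,\cdot\rangle)$, with $x\in\mathcal M$ and $g\in C(\mathbb R)$.

*Proof.* The map $(x,t)\mapsto\sigma(\langle w_x,\cdot\rangle+t)$ is continuous into $C(\mathcal K)$. A neuron is an integral of this map, so it lies in the closure of the second set.

Conversely, consider a finite sum $\sum_i\alpha_i\sigma(\langle w_{y_i},\cdot\rangle+t_i)$. After a small perturbation, the points $y_i$ are distinct. Choose $c$ equal to $t_i$ near $y_i$, and let $a$ be a smooth approximation of the measure with mass $\alpha_i$ at $y_i$. The resulting neurons converge to the sum.

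It remains to show that the translates of $\sigma$ span a dense subspace of $C([-R,R])$ for every $R$. Suppose that a finite measure $\nu$ on $[-R,R]$ annihilates them. Its reflection $\check\nu$ satisfies $\check\nu*\sigma^{(j)}=0$, where $\sigma^{(j)}$ is a nonzero finite measure. The Fourier transform of $\check\nu$ is entire and vanishes on an interval. Hence $\nu=0$. ∎

**Proposition 4.2.** Let $b\in C^\infty(\mathcal M)$.

1. If no nonzero continuous homogeneous polynomial on $L^2$ vanishes on all the $w_x$, then $b$ is universal.
2. Suppose that $Q(b*v_1,\dots,b*v_j)=0$ on $\mathcal M$ for linearly independent $v_i\in L^2$ and a nonzero homogeneous polynomial $Q$. Then $b$ is not universal.
3. If a universal filter exists, then $\phi_2,\phi_3,\dots$ are algebraically independent.

*Proof.* (1) Let $\nu$ be a finite measure on $\mathcal K$ that annihilates the third set in Lemma 4.1. For each $p\ge0$, the polynomial $w\mapsto\int\langle w,u\rangle^pd\nu(u)$ vanishes on all the $w_x$, so it is zero. By polarization, $\nu$ annihilates all products of continuous linear functionals. The Stone–Weierstrass theorem gives $\nu=0$.

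(2) Use coordinates $u=\sum_iy_iv_i$, with $y$ in the unit ball. The operator $Q(\partial_y)$ annihilates each $g(\langle w_x,u\rangle)$ in the sense of distributions. It therefore annihilates uniform limits of their linear combinations. It does not annihilate $Q(y)$.

(3) By part 2 with $Q(y)=y$, a universal filter has $b_k\ne0$ for all $k$. A relation among $\phi_2,\dots,\phi_K$ can be made homogeneous using $\phi_1=1$. It then contradicts part 2 with $v_k=\phi_k/b_k$. ∎

We will use the following duality twice. Applying a linear functional on the homogeneous polynomials of degree $j$ to $u\mapsto(w\cdot u)^j$ gives a homogeneous polynomial in $w$, and this correspondence is bijective. Hence, for $W\subset\mathbb R^K$,

$$\dim\operatorname{span}\{(w\cdot u)^j:w\in W\}=\dim\{Q|_W:Q\text{ homogeneous of degree }j\}. \tag{4.1}$$

Let $\mathcal P_p$ denote the polynomials of degree at most $p$ in $u_1,\dots,u_K$. Jackson's theorem states that the uniform distance on $B_K$ from $f$ to $\mathcal P_p$ is at most $Cp^{-r}\|f\|_{C^r}$.

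*Proof of Theorem 3.1, upper bounds.* Write $\delta=\delta_K$. Choose $I\subset\{2,\dots,K\}$ of size $t_K$ such that $\phi_I=(\phi_k)_{k\in I}$ is algebraically independent. Consider the $(p+1)^\delta$ filters with $b_k=1$ for $k\in\{1\}\cup I$, with $b_k=0$ for $k>K$, and with the remaining $\delta$ coefficients in $\{0,\dots,p\}$.

Suppose that a homogeneous polynomial $Q$ of degree at most $p$ vanishes on the vectors $w_x$ of all these filters. Take $x$ outside the nodal sets of $\phi_2,\dots,\phi_K$. The polynomial $y\mapsto Q(1,\phi_I(x),y)$ vanishes on a product grid in $\mathbb R^\delta$ with $p+1$ points per side, so it is zero. Such $x$ are dense, and $\phi_I$ is algebraically independent. Therefore $Q(1,\cdot,\cdot)=0$, and $Q=0$.

By (4.1) and Lemma 4.1, the closure of $\mathcal N_{(p+1)^\delta}$ in any $C(\mathcal K)$ contains $\mathcal P_p$. Part 1 now follows from the Stone–Weierstrass theorem, and the upper bound in part 2 from Jackson's theorem. ∎

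*Proof of Theorem 3.1, lower bound.* Let $\delta=\delta_K\ge1$. Unmarked norms in this proof are those of $L^2(B_K)$, and $\Pi_p$ is the orthogonal projection onto $\mathcal P_p$.

*Step 1: projections of networks.* For a unit vector $w$, the mean of $q\in\mathcal P_p$ over the slice $\{u\in B_K:w\cdot u=t\}$ is a polynomial of degree at most $p$ in $t$. Indeed, the slice is a ball of radius $\sqrt{1-t^2}$, and its odd moments vanish. Consequently, if $q$ is orthogonal to $(w\cdot u)^j$ for $j\le p$, it is orthogonal to every function of $w\cdot u$. So $\Pi_p$ maps functions of $w\cdot u$ to polynomials in $w\cdot u$.

Let $\mathcal Q_p$ be the span of the polynomials $\big(\sum_{k\le K}\phi_k(x)u_k\big)^j$, with $x\in\mathcal M$ and $j\le p$. By (2.1) and (4.1),

$$\dim\mathcal Q_p\le Cp^{t_K+1}=Cp^{K-\delta}.$$

If $F\in\mathcal N_N$ has filters $b^1,\dots,b^N$, the preceding observation gives

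$$\Pi_pF(u)=\sum_{j=1}^Nq_j(b^j*u)\qquad\text{with }q_j\in\mathcal Q_p. \tag{4.2}$$

Only the first $K$ coefficients of each filter matter. We collect them in $\mathbf b\in\mathbb R^{KN}$.

*Step 2: a family of targets.* For large $\rho$, take $L\asymp\rho^K$ orthonormal translates $\zeta_1,\dots,\zeta_L$ of a smooth bump of diameter $1/\rho$, with disjoint supports in $B_K$. For $s\in\{\pm1\}^L$, put $f_s=L^{-1/2}\sum_is_i\zeta_i$. Then $\|f_s\|_{C^r}\le C\rho^r$. By Jackson's theorem we can fix $p\asymp\rho$ such that $\|f_s-\Pi_pf_s\|\le1/8$ for every $s$.

Suppose that $\|f_s-F\|\le1/8$ for some $F\in\mathcal N_N$. Then $\|f_s-\Pi_pF\|\le1/4$. By (4.2) and Bessel's inequality, $L^{-1/2}s$ is within $1/4$ of the range of an $L\times D$ matrix $A=A(\mathbf b)$, where $D=N\dim\mathcal Q_p$. The entries of $A$ are the integrals $\int\zeta_i(u)q(b^j*u)du$, with $q$ in a basis of $\mathcal Q_p$. They are polynomials of degree at most $p$ in $\mathbf b$.

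For $t>0$, define

$$P(\mathbf b,t)=AA^T(AA^T+t)^{-1}.$$

These matrices satisfy $0\le P\le1$ and $\operatorname{tr}P\le D$. As $t\to0$, they converge to the projection onto the range of $A$. Hence

$$s^TP(\mathbf b,t)s\ge\tfrac78L\qquad\text{for some }(\mathbf b,t). \tag{4.3}$$

*Step 3: counting.* Each entry of $P$ lies in $[-1,1]$ and is a quotient of polynomials of degree at most $2pL$, with positive denominator. Compare all entries with all multiples of $1/(8L)$ in $[-1,1]$. Two matrices with the same outcomes differ by at most $1/8$ in operator norm.

By Warren's bound [27], $S$ polynomials of degree at most $e$ in $v$ variables have at most $(CSe)^v$ sign patterns. There are therefore at most $(CpL^4)^{KN+1}$ outcomes. Choose one matrix $P'$ for each. Every $s$ satisfying (4.3) has $s^TP's\ge3L/4$ for one of these matrices.

Now take $\rho=C_0N^{1/\delta}$. Since $\delta\le K-1$,

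$$D+(KN+1)\log(CpL^4)\le CC_0^{-\delta}L.$$

For large $C_0$ we have $D\le L/4$. The Hanson–Wright inequality [21] then shows that, for each $P'$, a uniformly random $s$ satisfies $s^TP's\ge3L/4$ with probability at most $2e^{-L/C}$. After increasing $C_0$, a union bound yields an $s$ for which (4.3) fails.

This $f_s$ has distance at least $1/8$ from $\mathcal N_N$. Dividing by its $C^r$ norm gives the lower bound $C^{-1}\rho^{-r}$, as required. ∎

## 5 Algebraic independence of eigenfunctions

The last assertion of Theorem 3.2 follows from parts 1 and 2 by Proposition 4.2(3). We begin with the model spaces.

*Proof of Theorem 3.2(3).* On a sphere or a flat torus, a polynomial of degree $p$ in $\phi_2,\dots,\phi_K$ is a combination of eigenfunctions with eigenvalue at most $Cp^2$. There are $O(p^m)$ of these, so $t_K\le m$. For large $K$, some $m$ of the eigenfunctions have independent differentials at a point. They are algebraically independent, so $t_K=m$. ∎

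### 5.1 Hyperbolic surfaces

Let $\mathcal M$ have curvature $-1$. We may assume that it is oriented, since otherwise the arguments apply to the lifts of the $\phi_k$ to the oriented double cover. We use three known facts.

- **(H1)** Probability measures carried by single closed orbits are weak-* dense among the invariant probability measures of the geodesic flow on the unit tangent bundle $S\mathcal M$ [23].
- **(H2)** A smooth function on $\mathcal M$ whose integral over every closed geodesic vanishes is zero [13].
- **(H3)** For an eigenfunction $\phi$ and any $\tau<\pi/2$, one has $|\langle\phi^2,\phi_k\rangle|\le Ce^{-\tau\sqrt{\lambda_k}}$ [2, 22].

We also need an elementary estimate. Suppose that $y''=qy$ on $[0,T]$, where $q\ge0$ is nonincreasing. Then $(y'^2+qy^2)'\le2\sqrt q\,(y'^2+qy^2)$, and so

$$|y'(T)|\le\big(y'(0)^2+q(0)y(0)^2\big)^{1/2}\exp\int_0^T\sqrt q. \tag{5.1}$$

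For $k\ge2$, put $q_k(t)=\lambda_k/\cosh^2t$. Let $\alpha_k$ and $\beta_k$ be the limits of $y'(t)$ as $t\to\infty$ for the solutions of $y''=q_ky$ with initial data $(1,0)$ and $(0,1)$, respectively. Both solutions are positive and convex for $t>0$. Since $\int_0^\infty dt/\cosh t=\pi/2$, estimate (5.1) gives

$$0<\alpha_k,\beta_k\le(1+\lambda_k)e^{\frac\pi2\sqrt{\lambda_k}}. \tag{5.2}$$

Given an oriented closed geodesic, represent the universal cover as the strip $\mathbb R\times(-\frac\pi2,\frac\pi2)$ with metric $(ds^2+d\vartheta^2)/\cos^2\vartheta$, so that $\vartheta=0$ is a lift of the geodesic. In these coordinates,

$$(\partial_s^2+\partial_\vartheta^2)\phi_k+\frac{\lambda_k}{\cos^2\vartheta}\phi_k=0. \tag{5.3}$$

The functions $f_k(s)=\phi_k(s,0)$ and $g_k(s)=\partial_\vartheta\phi_k(s,0)$ are periodic. Denote their means by $\bar f_k$ and $\bar g_k$.

**Lemma 5.1 (Continuation from a closed geodesic).** For every $\tau'>\pi/2$ there are $\omega,C>0$, independent of $k$, and holomorphic functions $W_k$ on $\{|\operatorname{Im}t|<\omega\}$ such that

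1. $W_k(-i\vartheta)=\phi_k(0,\vartheta)$ for real $|\vartheta|<\omega$;
2. $|W_k(t)|\le C(1+|t|)e^{\tau'\sqrt{\lambda_k}}$;
3. $W_k(t)/t\to\alpha_k\bar f_k+i\beta_k\bar g_k$ as $t\to+\infty$.

*Proof.* Fix a small $\epsilon>0$. The function $\phi_k(x)e^{y\sqrt{\lambda_k}}$ is harmonic on $\mathcal M\times(-\epsilon,\epsilon)$. By interior analytic estimates, there is $\omega\in(0,\epsilon)$ such that $f_k$ and $g_k$ extend holomorphically to $|\operatorname{Im}s|<\omega$. There they are bounded by $A_k=Ce^{\epsilon\sqrt{\lambda_k}}$.

On the domain $|\operatorname{Im}s|+|\operatorname{Im}t|<\omega$, consider the equation

$$w(s,t)=\frac{f_k(s+t)+f_k(s-t)}2+\frac i2\int_{s-t}^{s+t}g_k+\frac12\int_0^tq_k(t')\int_{s-t+t'}^{s+t-t'}w(s',t')\,ds'\,dt'. \tag{5.4}$$

The integrals are along segments, and all points $(s',t')$ remain in the domain. At distance $\rho$ from the origin on the segment $[0,t]$, we have

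$$|q_k|\le\tilde q(\rho):=\frac{\lambda_k}{\cos^2\omega\,\cosh^2(\rho\cos\arg t)}.$$

The Picard series for (5.4) is thus majorized term by term by that for $y''=\tilde qy$, $y(0)=y'(0)=A_k$, evaluated at $|t|$. It converges locally uniformly to a holomorphic solution $w$. Using $1\le|\cos\arg t|+|\sin\arg t|$, we find

$$\int_0^{|t|}\sqrt{\tilde q}\le\frac{\pi/2+\omega}{\cos\omega}\sqrt{\lambda_k}.$$

For small $\epsilon$, (5.1) therefore gives $|w(s,t)|\le C(1+|t|)e^{\tau'\sqrt{\lambda_k}}$. Set $W_k(t)=w(0,t)$. This proves property 2.

Equation (5.4) is Duhamel's formula for

$$w_{tt}-w_{ss}=q_k(t)w,\qquad w(\cdot,0)=f_k,\qquad w_t(\cdot,0)=ig_k.$$

By (5.3), the local holomorphic extension $\phi_k(s,it)$ solves the same Cauchy problem. The two functions have the same Taylor series at the origin, and property 1 follows by real analyticity.

For real $t$, the function $w(\cdot,t)$ is periodic. Its mean satisfies $\bar w''=q_k\bar w$ with initial data $(\bar f_k,i\bar g_k)$. Put $s=0$ in (5.4) and divide by $t$. Dominated convergence gives

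$$\frac{W_k(t)}t\longrightarrow i\bar g_k+\int_0^\infty q_k\bar w\,dt'=\lim_{t\to\infty}\bar w'(t)=\alpha_k\bar f_k+i\beta_k\bar g_k.\qquad∎$$

*Proof of Theorem 3.2(1).* Let $0<|b_k|\le Ce^{-\tau\sqrt{\lambda_k}}$, and fix $\tau'\in(\pi/2,\tau)$. Suppose that a nonzero continuous homogeneous polynomial $T$ vanishes on all the $w_x$.

On the space $H$ of mean-zero functions, put $P(y)=T(b_1\phi_1+y)$. Since $T$ is homogeneous and $b_1\ne0$, the polynomial $P$ is nonzero. It has zeros, so its degree $p$ is positive. Let $P_p\ne0$ be its homogeneous part of degree $p$. Extend both polynomials to the complexification of $H$.

Fix an oriented closed geodesic. By Lemma 5.1(2), the function

$$t\mapsto P\Big(\sum_{k\ge2}b_kW_k(t)\phi_k\Big)$$

is holomorphic on a strip around the real axis. By Lemma 5.1(1), it vanishes on an imaginary segment, and hence everywhere. Divide it by $t^p$ and let $t\to+\infty$. Properties 2 and 3 give

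$$P_p(Z(\mathfrak m))=0, \tag{5.5}$$

where $\mathfrak m$ is the invariant probability measure on the closed orbit and

$$Z(\mathfrak m)=\sum_{k\ge2}b_k\Big(\int_{S\mathcal M}\big(\alpha_k\phi_k(x)+i\beta_k\,d\phi_k(v^\perp)\big)\,d\mathfrak m(x,v)\Big)\phi_k.$$

By (5.2), this series converges uniformly over probability measures $\mathfrak m$. Thus $Z$ is affine and weak-* continuous. By (H1), identity (5.5) holds for every invariant probability measure.

For a closed geodesic $\gamma$, average the measures of its two orientations. The normal derivatives cancel, and the value of $Z$ is

$$Z_\gamma=\sum_{k\ge2}b_k\alpha_k\Big(\frac1{|\gamma|}\int_\gamma\phi_k\Big)\phi_k\in H.$$

Invariant measures form a convex set, so $P_p$ vanishes on the convex hull of the $Z_\gamma$. By homogeneity it vanishes on their nonnegative combinations. Being a polynomial, it vanishes on their linear span.

This span is dense in $H$. Indeed, let $u\in H$ be orthogonal to every $Z_\gamma$. The function $\sum_{k\ge2}b_k\alpha_ku_k\phi_k$ is smooth by (5.2), and it integrates to zero over every closed geodesic. By (H2) it vanishes, so $u=0$.

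We conclude that $P_p=0$, a contradiction. Proposition 4.2(1) shows that $b$ is universal.

Now let $|b_k|\ge C^{-1}e^{-\tau\sqrt{\lambda_k}}$ with $\tau<\pi/2$. By (H3), there are $v_0,v_1,v_2\in L^2$ with $b*v_j=\phi_2^{\,j}$. They are linearly independent, and

$$(b*v_0)(b*v_2)-(b*v_1)^2=0.$$

By Proposition 4.2(2), $b$ is not universal. ∎

### 5.2 Generic metrics

We now vary the metric $g$. Let $L_g=\Delta_{x_1}+\dots+\Delta_{x_p}$ be the Laplacian on $\mathcal M^p$. For a symmetric function $F$ on $\mathcal M^p$, define

$$\|F\|_{g,\tau}=\|e^{\tau\sqrt{L_g}}F\|_{L^2},\qquad F^\circ(x)=F(x,\dots,x),\qquad B[F]=\sum_{i\ne j}(d_{x_i}\otimes d_{x_j}F)^\circ.$$

Thus $B[F]$ is a symmetric two-tensor on $\mathcal M$. The chain rule gives

$$\Delta_g(F^\circ)=(L_gF)^\circ-\operatorname{tr}_gB[F]. \tag{5.6}$$

We will use the following compactness property.

**(C)** Suppose that $g_\nu\to g$ in $C^5$ and $\|F_\nu\|_{g_\nu,\tau}\le R$. Then there is $F$ with $\|F\|_{g,\tau}\le R$ such that, along a subsequence, $L_{g_\nu}^iF_\nu\to L_g^iF$ uniformly for every $i\ge0$.

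Indeed, the eigenvalues converge. Along a subsequence, the eigenfunctions converge uniformly to an eigenbasis of $g$, and the coefficients of $F_\nu$ converge. The tails of the eigenfunction expansions are uniformly small.

**Lemma 5.2 (Oscillating perturbations).** Let $\mathcal U$ be an open set of smooth metrics, and let $g\in\mathcal U$. There are metrics $g_\nu\in\mathcal U$, with $g_\nu\to g$ in $C^5$, that have the following property. If $F_\nu,G_\nu$ are symmetric functions on $\mathcal M^p$ with

$$\sup_\nu\big(\|F_\nu\|_{g_\nu,\tau}+\|G_\nu\|_{g_\nu,\tau}\big)<\infty,\qquad G_\nu^\circ=\operatorname{tr}_{g_\nu}B[F_\nu]$$

for some $\tau>0$, then $G_\nu^\circ\to0$ uniformly.

*Proof.* Gradients and Sobolev norms refer to $g$.

*Step 1: the perturbation.* Choose finitely many pairs of smooth functions $(\chi_j,h_j)$, and write $\xi_j=\nabla h_j/|\nabla h_j|$, such that:

- $dh_j\ne0$ on $\operatorname{supp}\chi_j$;
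- $dh_i\ne\pm dh_j$ on $\operatorname{supp}\chi_i\cap\operatorname{supp}\chi_j$ for $i\ne j$;
- at each point, the tensors $\xi_j\otimes\xi_j$ with $\chi_j\ne0$ span the symmetric two-tensors.

In a finite atlas, the sums $x^i+x^{i'}$ of two coordinates will do, after multiplication by constants of sufficiently different sizes.

Fix $r\ge5$ such that $\mathcal U$ contains all smooth metrics close to $g$ in $C^r$. For large integers $\nu$, set

$$\theta=\nu^{-r-1},\qquad f=\theta\sum_j\chi_j\cos(\nu h_j),\qquad g_\nu=e^fg.$$

These metrics are bounded in $C^{r+1}$ and converge to $g$ in $C^r$.

*Step 2: the oscillating part of the eigenfunctions.* Using the eigenpairs of $g_\nu$, define

$$U:\mathcal M\to\ell^2,\qquad U=\big(e^{-\tau\sqrt{\lambda_k}/p}\phi_k\big)_k.$$

Then $F_\nu=T_\nu(U(x_1),\dots,U(x_p))$ for symmetric multilinear forms $T_\nu$ of bounded norm, and similarly for $G_\nu$. By elliptic regularity, each $U_i=(1+\Delta_{g_\nu})^iU$ is bounded in $C^5$, uniformly in $\nu$.

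Put $A=1+\Delta_g$ and

$$E=\Delta_{g_\nu}-\Delta_g=(e^{-f}-1)\Delta_g-\tfrac{m-2}2e^{-f}\nabla f\cdot\nabla.$$

Iterating the identity $U_i=A^{-1}U_{i+1}-A^{-1}EU_i$ gives

$$U=V+Y,\qquad V=A^{-M}U_M,\qquad Y=-\sum_{i=0}^{M-1}A^{-i-1}EU_i.$$

Fix $M$ so large that $V$ is bounded in $C^{r+3}$.

For $v$ supported in $\operatorname{supp}\chi_j$ and integers $s\ge0$, integration by parts gives $\|e^{i\nu h_j}v\|_{H^{-s}}\le C\nu^{-s}\|v\|_{C^s}$. Therefore

$$EU_i=\tfrac{m-2}2\,\theta\nu\sum_j\chi_j\sin(\nu h_j)\,\nabla h_j\cdot\nabla U_i+O_{H^{-1}}(\theta/\nu).$$

In particular $EU_i=O_{H^{-2}}(\theta/\nu)$, so the terms of $Y$ with $i\ge1$ are $O_{H^1}(\theta/\nu)$. For the term with $i=0$, apply $A$ to the explicit sum in the next formula and compare with $EU_0$. This yields

$$Y=-\tfrac{m-2}2\,\frac\theta\nu\sum_j\chi_j\sin(\nu h_j)\frac{\nabla h_j\cdot\nabla U}{|\nabla h_j|^2}+O_{H^1}(\theta/\nu).$$

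Consequently $\|Y\|_{L^2}=O(\theta/\nu)$, and

$$dY=-\tfrac{m-2}2\,\theta\sum_j\chi_j\cos(\nu h_j)\,dU(\xi_j)\,g(\xi_j,\cdot)+O_{L^2}(\theta/\nu). \tag{5.7}$$

*Step 3: comparing oscillations.* Write

$$B_\nu=B[F_\nu]=p(p-1)\,T_\nu(dU,dU,U,\dots,U),$$

which is zero if $p=1$. Insert $U=V+Y$ and (5.7) into $G_\nu^\circ=e^{-f}\operatorname{tr}_gB_\nu$. The terms containing $Y$, or at least two factors among $dY$ and $f$, are $O_{L^1}(\theta/\nu)$. We obtain

$$\theta\sum_j\chi_j\cos(\nu h_j)\big(\operatorname{tr}_gB_\nu+(m-2)B_\nu(\xi_j,\xi_j)\big)=H_\nu+O_{L^1}(\theta/\nu). \tag{5.8}$$

Here $H_\nu$ involves only $V$ and $dV$, so it is bounded in $C^{r+2}$.

The tensors $B_\nu$ are bounded in $C^1$. Let $B$ be any uniform subsequential limit. Test (5.8) against $\theta^{-1}\varphi\chi_j\cos(\nu h_j)$, with $\varphi$ smooth. The right side tends to zero, since the contribution of $H_\nu$ is $O(\theta^{-1}\nu^{-r-2})$. On the left side only the $j$-th term survives, and it tends to

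$$\frac12\int\varphi\chi_j^2\big(\operatorname{tr}_gB+(m-2)B(\xi_j,\xi_j)\big)\,d\mu.$$

By the spanning condition, $(\operatorname{tr}_gB)g+(m-2)B=0$. Taking the trace gives $(2m-2)\operatorname{tr}_gB=0$. As $B$ was an arbitrary subsequential limit, $G_\nu^\circ\to0$. ∎

**Lemma 5.3 (Absence of resonances).** For a residual set of metrics, $\lambda_2,\lambda_3,\dots$ are linearly independent over $\mathbb Q$.

*Proof.* For each $K$, the metrics with $\lambda_1<\dots<\lambda_{K+1}$ form an open dense set [1, 25]. It suffices to show that a nontrivial integer relation $\sum_{k=2}^Kn_k\lambda_k=0$ cannot hold on a nonempty open subset $\mathcal U$ of this set.

Suppose that it does. Along the path $e^{tf}g$, the derivative of $\lambda_k$ at $t=0$ is

$$\frac12\int f\big((m-2)|\nabla\phi_k|^2-m\lambda_k\phi_k^2\big)\,d\mu.$$

Since $f$ is arbitrary, every metric in $\mathcal U$ satisfies

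$$m\sum_kn_k\lambda_k\phi_k^2=(m-2)\sum_kn_k|\nabla\phi_k|^2.$$

This has the form $G^\circ=\operatorname{tr}_gB[F]$ with $p=2$, where $F$ and $G$ are combinations of the $\phi_k\otimes\phi_k$. These depend continuously on the metric. Lemma 5.2 gives $\sum_kn_k\lambda_k\phi_k^2=0$ throughout $\mathcal U$.

Suppose that $\sum_kn_k\lambda_k^j\phi_k^2=0$ throughout $\mathcal U$. Apply (5.6) and Lemma 5.2 to $F=\sum_kn_k\lambda_k^j\phi_k\otimes\phi_k$ and $G=L_gF$. This gives the same identity with $j+1$ in place of $j$.

After integration, $\sum_kn_k\lambda_k^j=0$ for every $j\ge1$. The eigenvalues are distinct and positive, so all $n_k$ vanish, a contradiction. ∎

*Proof of Theorem 3.2(2).* Fix positive integers $p$ and $R$. Let $\mathcal Z_j$ be the set of metrics that admit a symmetric function $F$ on $\mathcal M^p$ with

$$\|F\|_{L^2}=1,\qquad\|F\|_{g,1/R}\le R,\qquad(L_g^iF)^\circ=0\quad\text{for }0\le i\le j.$$

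These sets are closed by (C). We claim that $\mathcal Z_0$ has empty interior.

Suppose that a nonempty open set $\mathcal U$ lies in $\mathcal Z_j$, and let $g\in\mathcal U$. Take the metrics $g_\nu$ of Lemma 5.2 and corresponding functions $F_\nu$. By (5.6),

$$(L_{g_\nu}^{j+1}F_\nu)^\circ=\operatorname{tr}_{g_\nu}B[L_{g_\nu}^jF_\nu].$$

Lemma 5.2 applies with $\tau=1/(2R)$, so the left side tends to zero. By (C), $g\in\mathcal Z_{j+1}$. Thus $\mathcal U\subset\mathcal Z_{j+1}$.

If $\mathcal U\subset\mathcal Z_0$, induction and (C) therefore give, for every $g\in\mathcal U$, a symmetric $F\ne0$ with $\|F\|_{g,1/R}\le R$ and $(L_g^iF)^\circ=0$ for all $i$. Decompose $F=\sum_\Lambda F_\Lambda$ according to the distinct eigenvalues of $L_g$. For each $x$, the series

$$\sum_\Lambda\cos(t\sqrt\Lambda)\,F_\Lambda^\circ(x)$$

converges absolutely and is holomorphic for $|\operatorname{Im}t|<1/R$. All its derivatives vanish at $t=0$, so it is zero on $\mathbb R$. Averaging against $\cos(t\sqrt\Lambda)$ gives $F_\Lambda^\circ=0$ for each $\Lambda$.

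Choose $g\in\mathcal U$ as in Lemma 5.3. Then $\Lambda=\lambda_{k_1}+\dots+\lambda_{k_p}$ determines the indices up to order. Hence $F_\Lambda$ is a multiple of one symmetrized product, and $F_\Lambda^\circ$ is the same multiple of $\phi_{k_1}\cdots\phi_{k_p}$. This product is not identically zero, because nodal sets are nowhere dense. So $F=0$, a contradiction. The claim follows.

Now take a metric as in Lemma 5.3 that lies outside the sets $\mathcal Z_0$ for all $p$ and $R$. Such metrics form a residual set, and their spectrum is simple. Let $0<|b_k|\le Ce^{-\tau\sqrt{\lambda_k}}$, and let $T$ be a bounded symmetric $p$-linear form with $T(w_x,\dots,w_x)=0$ for all $x$. The function

$$F(x_1,\dots,x_p)=T(w_{x_1},\dots,w_{x_p})$$

has coefficients $b_{k_1}\cdots b_{k_p}T(\phi_{k_1},\dots,\phi_{k_p})$. Hence $\|F\|_{g,\tau/2}<\infty$ and $F^\circ=0$. By the choice of the metric, $F=0$, and so $T=0$. Proposition 4.2(1) completes the proof. ∎

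## 6 Convergence of gradient training

We first write all the flows on one space. Let $\Omega=\mathcal M\times\mathbb R$, equipped with the product of $\mu$ and the standard Gaussian measure. Almost surely, the empirical measures of the nodes and their initial biases converge to this product in the quadratic Wasserstein distance. We fix a realization for which this and (S) hold.

Since the product measure has no atoms, there are transport maps onto the empirical measures that converge to the identity in $L^2(\Omega)$. Composition with them defines isometries $\iota_n:L^2(\mu_n)\to L^2(\Omega)$ that commute with pointwise operations. Convergence $v_n\to v$ in $TL^2$ implies $\iota_nv_n\to v$ [11, Prop. 3.12]. The lifted initial biases converge to the second coordinate function $c_0$ of $\Omega$.

Let $e\in\ell^2$ be the change in the filter coefficients from their initial values, and define

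$$z_u^n=\iota_n\varrho(\Delta_n)R_nu,\qquad D_u^ne=\sum_{k\le n}e_k\langle R_nu,\phi_k^{(n)}\rangle\,\iota_n\phi_k^{(n)}.$$

Their continuum counterparts are $z_u=\varrho(\Delta)u$ and $D_ue=\sum_ke_ku_k\phi_k$.

**Lemma 6.1.** Uniformly for $u$ in compact sets, $z_u^n\to z_u$ in $L^2(\Omega)$ and the operators $D_u^n$ are bounded. If the spectrum is simple, then also $\|D_u^n-D_u\|\to0$ uniformly on compact sets.

*Proof.* All these objects are linear in $u$ and bounded by $C\|u\|$, so it suffices to treat a fixed $u$. Pass to a subsequence as in (S). The first $K$ terms of each spectral expansion converge. The remaining terms have norm at most

$$C\Big(\|R_nu\|^2-\sum_{k\le K}\langle R_nu,\phi_k^{(n)}\rangle^2\Big)^{1/2},$$

which tends to zero as first $n\to\infty$ and then $K\to\infty$. The limit $\varrho(\Delta)u$ does not depend on the limiting eigenbasis. If the spectrum is simple, neither does $D_u$. Hence the whole sequence converges. ∎

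For $(a,e,c)\in L^2(\Omega)\times\ell^2\times L^2(\Omega)$, put

$$Z_u=z_u+D_ue+c,\qquad f(u)=\langle a,\sigma(Z_u)\rangle,\qquad r(u,y)=f(u)-y.$$

The *manifold flow* starts at $(0,0,c_0)$ and is given by

$$\begin{aligned}
\dot a&=-\int r\,\sigma(Z_u)\,d\pi,\\
\dot e&=-\varepsilon\int r\,D_u^*\big(a\sigma'(Z_u)\big)\,d\pi,\\
\dot c&=-\varepsilon\int r\,a\sigma'(Z_u)\,d\pi.
\end{aligned}\tag{6.1}$$

We let $f_t$ be its output at time $t$. The lift of (2.2) solves the same system with $z_u^n,D_u^n,\pi_n,\varepsilon_n$.

*Proof of Theorem 3.3.* (1) Along each of these flows the loss is nonincreasing. The residual therefore has $L^2$ norm at most one, and

$$\|a_t\|_{L^\infty}\le t\|\sigma\|_\infty.$$

On sets where $\|a\|_{L^\infty}$ is bounded, the vector fields are bounded and Lipschitz in $L^2(\Omega)\times\ell^2\times L^2(\Omega)$, uniformly in $n$. Here we use the bounds on $\sigma$, $\sigma'$ and $\sigma''$. Truncating $a$ on the right side of (6.1) and using the a priori bound gives a unique global solution.

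Evaluate the $n$-th vector field along this solution. At each time it converges to the right side of (6.1), by Lemma 6.1 and the weak convergence of $\pi_n$. When $\varepsilon=0$ we have $e_t=0$, and only the boundedness of $D_u^n$ is used. Dominated convergence and Gronwall's inequality give convergence of the parameters on bounded time intervals. Lemma 6.1 then gives convergence of the outputs.

(2) Let $u^1,\dots,u^l$ be the training signals, and consider the Gram matrix

$$\mathsf G_{ij}=l^{-1}\langle\sigma(Z_{u^i}),\sigma(Z_{u^j})\rangle.$$

It is positive definite at time zero. Indeed, by continuity, a null vector would define a nonzero measure on the training signals that annihilates $\sigma(\langle w_x,\cdot\rangle+t)$ for all $x$ and $t$. This contradicts universality and Lemma 4.1.

Let $4\kappa$ be its least eigenvalue. For large $n$, the initial Gram matrix of the graph flow is at least $3\kappa$. There is $\rho>0$, independent of $n$, such that it remains at least $\kappa$ while $(e,c)$ is within distance $\rho$ of its initial value. During that time,

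$$\dot J_n\le-\|\nabla_aJ_n\|^2\le-2\kappa J_n.$$

It follows from (6.1) that

$$\|\dot a\|_{L^\infty}\le Ce^{-\kappa t},\qquad\|\dot e\|+\|\dot c\|\le C\varepsilon_n\kappa^{-1}e^{-\kappa t}.$$

The total displacement of $(e,c)$ is thus at most $C\varepsilon_n/\kappa^2$. If $\varepsilon_0$ is small, this is less than $\rho/2$ for large $n$, so the estimates hold for all times. The same argument applies to the manifold flow.

All parameters and outputs therefore converge exponentially as $t\to\infty$, uniformly in $n$. Together with part 1, this proves convergence uniformly on $[0,\infty]$.

(3) For $\varepsilon=0$ the flow is linear. In $L^2$ of the signal marginal of $\pi$, it gives $f_t=(1-e^{-t\mathsf K})f^*$, where $\mathsf K$ is the nonnegative integral operator with kernel

$$\mathsf K(u,u')=\big\langle\sigma(z_u+c_0),\sigma(z_{u'}+c_0)\big\rangle_{L^2(\Omega)}. \tag{6.2}$$

If $\mathsf K\varphi=0$, then the measure $\varphi\,d\pi$ annihilates every $\sigma(\langle w_x,\cdot\rangle+t)$. Universality gives $\varphi=0$. So $\mathsf K$ is injective, and $f_t\to f^*$ by the spectral theorem.

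Choose $t_0$ at which the error is at most $\gamma/2$. By Gronwall's inequality, the error at $t_0$ is at most $\gamma$ for all sufficiently small $\varepsilon$. The loss equals $\frac12\|f_t-f^*\|_{L^2(\pi)}^2$ plus a constant and is nonincreasing. Hence the bound persists for $t\ge t_0$. ∎

**Remark 6.2 (Selection of the minimizer).** For $\varepsilon=0$ and a finite training set, $a_t$ stays in the span of the functions $\sigma(z_{u^i}+c_0)$. The limit $f_\infty$ is therefore the interpolant of least norm in the reproducing kernel Hilbert space of (6.2).

## 7 Outlook

A first question is quantitative. A lower bound for $\|Q(\phi_2,\dots,\phi_K)\|_{L^2}$, in terms of the degree and the coefficients of $Q$, would control the output weight needed by one neuron. It would show how much conditioning is lost when width is exchanged for resolution.

The argument of Section 5.1 is two-dimensional, because it uses a geodesic as a Cauchy surface. We do not know whether the eigenfunctions of closed hyperbolic manifolds of higher dimension are algebraically independent. Filters at the endpoint $\tau=\pi/2$, and generic embeddings of low codimension, are also not covered.

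Finally, for simple spectrum the limit (6.1) holds at every ratio $\varepsilon$ of learning rates. It remains open whether a single neuron still reaches a global minimum when its filter and bias are allowed to move far from their initial values.
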